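# A Converse to the Tikhonov and Pontryagin–Rodygin Estimates, and a $\sqrt\varepsilon$ Barrier for Averaging on Invariant Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which boundary layer systems admit a given order of closeness between a singularly perturbed system and its reduced average system, for all Lipschitz couplings of the slow and fast states. The boundary layer is assumed to be $C^2$ and independent of the slow state, with a trapping region in which time averages do not depend on the initial condition. We prove that the order is $\varepsilon$ if and only if the attractor is an exponentially stable equilibrium or limit cycle. If the region contains a closed invariant $C^2$ manifold, there is a gap: any order better than $\sqrt\varepsilon$ already forces one of these two cases. If the flow preserves a $C^1$ volume on such a manifold, of dimension $d\ge2$, then no order is better than $\varepsilon^{1/d}$. This order is attained for every $d$.

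## I. Introduction

Two classical theorems approximate the slow state of a two-time scale system with an error $\mathcal O(\varepsilon)$. In Tikhonov's theorem the boundary layer system has an exponentially stable equilibrium [3, Ch. 11]. In the theorem of Pontryagin and Rodygin it has an exponentially stable limit cycle [4]; see also [5]. Averaging provides a reduced system for far more general fast dynamics, as in the work of Artstein and Vigodner [6], Grammel [7], and Teel *et al.* [8].

Deghat *et al.* [1], [2] studied the order of the error for Lipschitz systems whose boundary layer solutions converge to a bounded set and have a common average. The bound $\mathcal O(\sqrt\varepsilon)$ in [1] requires the averages to converge extremely fast (Remark 1 below). This leaves open how much accuracy must be lost when the equilibrium or cycle is replaced by a more general set.

This paper gives necessary conditions on the boundary layer. We fix a $C^2$ boundary layer whose time averages are independent of the initial condition, and consider estimates that hold for every Lipschitz coupling.

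- The two classical cases are the only ones with error $\mathcal O(\varepsilon)$. No structure of the attractor is assumed.
- Suppose there is a closed invariant $C^2$ manifold, as there always is for at most two fast states. Then, outside the classical cases, no order better than $\sqrt\varepsilon$ is possible.
- On a $d$-dimensional manifold with an invariant $C^1$ volume, $d\ge2$, the barrier is $\varepsilon^{1/d}$, and this is sharp.

For smooth, volume-preserving, exponentially attracting manifolds we deduce exactly when the order $\sqrt\varepsilon$ holds.

The closest lower bounds we know are due to Galatolo and Sorrentino [9]. They found essentially optimal Hölder exponents for the change of the invariant measure of a Diophantine circle rotation under small perturbations. Our Lemma 7 is a nonlinear version of their argument by rational approximation. For a general flow there are no frequencies to approximate, and we use instead the time needed to steer the fast state with a control of size $\varepsilon$.

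Volume growth of reachable sets was used to study steering in incompressible flows by Cardaliaguet and Souganidis [12] and Burago *et al.* [13]. Here the growth is derived from the averaging estimate itself. Our results also have analogues in shadowing theory. Lipschitz shadowing implies structural stability [10], and the exponent $1/2$ is a threshold in [11]. Those hypotheses concern pointwise tracking of orbits, whereas ours concern only time averages.

*Notation:*

- $\|z\|_E$ is the distance from $z$ to a set $E$, and $\mu(h)=\int h\,d\mu$.
- $W_1(\mu,\nu)=\sup_{\operatorname{Lip}h\le1}|\mu(h)-\nu(h)|$. It equals the least mean distance of a transport plan between $\mu$ and $\nu$.
- $c$ and $C$ are positive constants independent of $\varepsilon$, which may change from line to line. Throughout, $\varepsilon$ is sufficiently small.

## II. Preliminaries

We study
$$\dot x=f(x,z,\varepsilon),\qquad \varepsilon\dot z=g(x,z,\varepsilon),\qquad g(x,z,0)=G(z),\tag{1}$$
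with $x\in\mathbb R^n$ and $z\in\mathbb R^m$. In the fast time $s=t/\varepsilon$, the boundary layer system is $z'=G(z)$. Its flow is denoted by $\phi_s$.

**Assumption 1 (trapping region).** $G$ is $C^2$ and points strictly inward on the $C^1$ boundary of a compact domain $M$.

Only the values of $G$ near $M$ matter, so we take $G$ compactly supported. The attractor $\eta=\bigcap_{s\ge0}\phi_s(M)$ lies in the interior of $M$.

**Assumption 2 (well-defined averages).** For each Lipschitz $h:M\to\mathbb R$, the limit $\lim_{\ell\to\infty}\ell^{-1}\int_0^\ell h(\phi_sz)\,ds$ exists and is independent of $z\in M$.

This is the averaging hypothesis of [1], imposed for all Lipschitz functions. Equivalently, $M$ carries exactly one invariant probability measure $\mu$. The averages then converge uniformly to $\mu(h)$.

Fix $z_*\in\operatorname{supp}\mu$. Every nonempty compact invariant subset of $M$ carries $\mu$. Hence every forward orbit in $M$, and every backward orbit in $\eta$, accumulates at $z_*$.

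A *coupling* is a pair of bounded Lipschitz maps $f,g$ on $\mathbb R^n\times M\times[0,1]$, for some $n$, with $g(x,z,0)=G(z)$. Its reduced system is
$$\dot x_{av}=f_{av}(x_{av}),\qquad f_{av}(x)=\mu\big(f(x,\cdot,0)\big),\qquad x_{av}(0)=x(0).$$
The function $f_{av}$ is globally Lipschitz.

**Definition 1.** Let $\omega$ be a positive function. The boundary layer *has order* $\omega$ if, for every coupling and every $T>0$,
$$\sup_{x(0)\in\mathbb R^n,\ z(0)\in M,\ 0\le t\le T}\|x(t)-x_{av}(t)\|=\mathcal O(\omega(\varepsilon)).$$
The constant may depend on the coupling and on $T$.

**Definition 2.** The boundary layer is *classical* if $\eta$ is an equilibrium with Hurwitz Jacobian, or a periodic orbit whose nontrivial multipliers lie in the open unit disc.

An *invariant manifold* means a nonempty compact $C^2$ submanifold $N\subset M$ without boundary that is invariant under $\phi$. Equilibria and periodic orbits count. By Assumption 2, $N$ is connected. We call $N$ *conservative* if $\mu$ has a positive $C^1$ density on $N$.

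**Remark 1.** Our results do not contradict [1, Theorem 1(ii)]. There the averages over windows of length $\ell$ converge at a doubly exponential rate $\gamma(\ell)$, so $\ell\gamma(\ell)\to0$. Write the integral of $f(x,\phi_sz,0)-f_{av}(x)$ over $[0,a]$ as the difference of its integrals over $[0,a+\ell]$ and $[a,a+\ell]$, and let $\ell\to\infty$. The integral vanishes for every $a$. That hypothesis therefore forces $f(x,z,0)=f_{av}(x)$.

## III. Main result

An *$\varepsilon$-path* is a Lipschitz curve $y$ in $M$ with $\|y'-G(y)\|\le\varepsilon$ almost everywhere. By Assumption 1, a curve that satisfies this inequality and starts in $M$ stays in $M$. We build paths using the identity
$$y(s)=\phi_s(\zeta(s))\quad\Longrightarrow\quad y'-G(y)=D\phi_s(\zeta)\,\zeta'.\tag{2}$$
For example, if $a\in M$ and $\|b-a\|\le c\varepsilon$, an $\varepsilon$-path of duration 1 joins $a$ to $\phi_1(b)$.

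Define
$$\Omega_h(\varepsilon)=\sup_y\limsup_{\ell\to\infty}\Big|\frac1\ell\int_0^\ell h(y)\,ds-\mu(h)\Big|,\qquad \Omega(\varepsilon)=\sup_{\operatorname{Lip}h\le1}\Omega_h(\varepsilon),$$
where $y$ ranges over the $\varepsilon$-paths on $[0,\infty)$. An *$\varepsilon$-cycle* is a closed $\varepsilon$-path of positive duration. Repeating it shows that its normalized occupation measure $\nu$ satisfies
$$W_1(\nu,\mu)\le\Omega(\varepsilon).\tag{3}$$

Let $N\subset M$ be a nonempty compact invariant set. It will be either $\eta$ or an invariant manifold. The *steering time* $S(\varepsilon)$ is the least number $\ge1$ such that each point of $N$ can be joined to each other point by an $\varepsilon$-path of duration at most $S(\varepsilon)$. To measure transients, set
$$B(\varepsilon)=\sup\Big|\int_0^\ell\big(h(y)-\mu(h)\big)\,ds\Big|.$$
The supremum is over $\operatorname{Lip}h\le1$ and over $\varepsilon$-paths with endpoints in $N$ and duration $\ell\le S(\varepsilon)$.

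The following lemmas hold under Assumptions 1 and 2 and are proved in the Appendix. The first four require no manifold structure.

**Lemma 1.** If the boundary layer has order $\omega$, then $\Omega(\varepsilon)=\mathcal O(\omega(\varepsilon)+\varepsilon)$.

**Lemma 2.** $S(\varepsilon)$ is finite, and there is an $\varepsilon$-cycle of duration at most $2S(\varepsilon)$. Every $\varepsilon$-cycle $\Gamma$ satisfies
$$\mu(\|\cdot\|_\Gamma)\le\Omega(\varepsilon),\qquad \max_{z\in N}\|z\|_\Gamma^2\le CS(\varepsilon)\Omega(\varepsilon).\tag{4}$$
Moreover,
$$B(\varepsilon)\le B(2\varepsilon)+2S(\varepsilon)\Omega(2\varepsilon).\tag{5}$$

**Lemma 3.** If $M$ contains an equilibrium or a periodic orbit and $\Omega(\varepsilon)=o(\sqrt\varepsilon)$, then the boundary layer is classical.

**Lemma 4.** For every $\lambda>0$ there are $\sigma\ge1$, $r_0>0$ and an open set $U$ with $\mu(U)\ge4/5$ having the following property. If $a\in U\cap\eta$ and $\|b-a\|\le r_0$, then a $\lambda\|b-a\|$-path of duration $2\sigma$ joins $\phi_{-\sigma}(a)$ to $\phi_\sigma(b)$.

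In the next three lemmas, $N$ is an invariant manifold of dimension $d$. Lemma 5 is the central estimate: accurate averaging forces fast steering.

**Lemma 5.** Let $d\ge3$.

(a) $S(\varepsilon)\le C\varepsilon^{-1/2}\big(B(\varepsilon)+\log(1/\varepsilon)\big)$.

(b) If $N$ is conservative, then $S(\varepsilon)\le C\varepsilon^{1/d-1}$ for every small $\varepsilon$ at which $B(\varepsilon)\le\varepsilon^{1/d}S(\varepsilon)$.

**Lemma 6.** Let $d\ge3$, $0<d'<d$ and $\Omega(\varepsilon)=o(\sqrt\varepsilon)$. For $r=2^{-k}$, let $E_r\subset N$ be a Borel set covered by $\mathcal O(r^{-d'})$ balls of radius $r$. Then $\limsup_{r\to0}\mu(E_r)<1$.

**Lemma 7.** Let $d=2$, and suppose $N$ contains no equilibrium or periodic orbit. Then $N$ is a torus with a global cross-section whose return map has irrational rotation number. If $q_k$ are the continued fraction denominators of this number, then for large $k$
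$$\Omega(C/q_k^2)\ge c/q_k.$$
If $N$ is conservative, then also $\Omega\big(C/(q_kq_{k+1})\big)\ge c/q_k$.

**Theorem 1 (possible orders of closeness).** Let Assumptions 1 and 2 hold.

(i) The boundary layer has order $\varepsilon$ if and only if it is classical.

(ii) Suppose $M$ contains an invariant manifold. If the boundary layer has some order $\omega(\varepsilon)=o(\sqrt\varepsilon)$, then it is classical.

(iii) If $M$ contains a conservative invariant manifold of dimension $d\ge2$, then the boundary layer has no order $\omega(\varepsilon)=o(\varepsilon^{1/d})$.

(iv) Suppose $\eta$ is a $C^2$-embedded torus $\mathbb R^d/\mathbb Z^d$, $d\ge1$, on which the flow is $\theta'=\xi$, where $|k\cdot\xi|\ge c\|k\|^{1-d}$ for $k\in\mathbb Z^d\setminus\{0\}$. Suppose also that
$$\|\phi_sz\|_\eta\le Ce^{-cs}\|z\|_\eta\qquad(z\in M,\ s\ge0).\tag{6}$$
Then the boundary layer has order $\varepsilon^{1/d}$.

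*Proof.* **(i)** Sufficiency is the classical direction. For Lipschitz couplings it is included in the proof of (iv). For necessity take $N=\eta$. Lemma 1 gives $\Omega(\varepsilon)\le C_0\varepsilon$.

*The steering time grows slowly.* Apply Lemma 4 with $\lambda=20^{-5}/C_0$. Let $a,b\in\eta$ and $\ell=10S(\varepsilon)$. Close each of the orbit segments
$$\phi_{[\sigma,\sigma+\ell]}(a),\qquad \phi_{[-\sigma-\ell,-\sigma]}(b)$$
by an $\varepsilon$-path of duration at most $S(\varepsilon)$. Let $\nu_a,\nu_b$ be the occupation measures of the two cycles. Each gives mass at least $10/11$ to its orbit segment.

By (3), $W_1(\nu_a,\nu_b)\le2C_0\varepsilon$. Since $U$ is open, (3) also gives $\nu_a(U)\ge3/4$ for small $\varepsilon$, uniformly in $a$. An optimal transport plan gives mass at most $1/10$ to pairs more than $20C_0\varepsilon$ apart. Because $\frac14+\frac2{11}+\frac1{10}<1$, there are $a'\in U$ on the first segment and $b'$ on the second with $\|a'-b'\|\le20C_0\varepsilon$.

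Follow the flow from $a$ to $\phi_{-\sigma}(a')$, use Lemma 4 to reach $\phi_\sigma(b')$, and follow the flow to $b$. This proves
$$S(20^{-4}\varepsilon)\le20S(\varepsilon)+2\sigma.$$
Iteration and monotonicity give $S(\varepsilon)=\mathcal O(\varepsilon^{-1/4})$.

*The attractor has zero area.* By Lemma 2, $\eta$ lies within $C\varepsilon^{3/8}$ of a curve of length $\mathcal O(\varepsilon^{-1/4})$. It is therefore covered by $\mathcal O(\varepsilon^{-5/8})$ balls of radius $C\varepsilon^{3/8}$. Hence its two-dimensional Hausdorff measure is zero.

*There is an equilibrium or a periodic orbit.* Suppose $G(z_*)\ne0$, and take a small flat disc $\Sigma$ through $z_*$ transverse to $G$. On a flow box, the Lipschitz map $\phi_s(u)\mapsto(s,\|u-z_*\|)$, $u\in\Sigma$, sends the invariant set $\eta$ to a planar null set. So almost every small sphere in $\Sigma$ centered at $z_*$ misses $\eta$.

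Choose a closed disc $\Delta\subset\Sigma$ bounded by such a sphere. For large $s$, the forward invariant neighborhood $M'=\phi_s(M)$ of $\eta$ misses $\partial\Delta$. Every forward orbit accumulates at $z_*$, so the first return map $P$ to $\Delta$ is a continuous self-map of $\Delta\cap M'$.

Choose a smaller concentric closed disc $\Delta'\subset M'$ whose boundary also misses $\eta$. For all large $k$, the connected set $P^k(\Delta')\subset\phi_{ck}(M)$ misses $\partial\Delta'$. For some such $k$ we have $P^k(z_*)\in\Delta'$, and hence $P^k(\Delta')\subset\Delta'$. Brouwer's theorem gives a periodic orbit. Lemma 3 now completes the proof of (i).

**(ii)** Let $N$ be the invariant manifold and $d$ its dimension. Lemma 1 gives $\Omega(\varepsilon)=o(\sqrt\varepsilon)$.

Suppose $d\ge3$. Put $\varepsilon_j=2^{-j}$ and $\beta_j=B(\varepsilon_j)+j$. By (5) and Lemma 5(a),
$$\beta_j\le\beta_{j-1}+1+C\beta_j\,\frac{\Omega(2\varepsilon_j)}{\sqrt{\varepsilon_j}}=\beta_{j-1}+o(\beta_j).$$
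Thus $\beta_j=2^{o(j)}$, and so $S(\varepsilon_j)\le\varepsilon_j^{-1/2-o(1)}$.

For $r=2^{-k}$, take an $r^2$-cycle $\Gamma$ of duration at most $2S(r^2)$, and let $E_r=\{z\in N:\|z\|_\Gamma\le r\}$. This set is covered by at most $CS(r^2)/r\le r^{-2-o(1)}$ balls of radius $r$. By (4), $\mu(E_r)\ge1-\Omega(r^2)/r\to1$. This contradicts Lemma 6 with $d'=5/2$.

Therefore $d\le2$. If $d=2$, Lemma 7 shows that $N$ contains an equilibrium or a periodic orbit. If $d\le1$, this is automatic. Lemma 3 applies in both cases.

**(iii)** The case $d=2$ follows from (ii). Let $d\ge3$, and suppose such an order exists. By Lemma 1, $\Omega(\varepsilon)=o(\varepsilon^{1/d})$.

The $r$-neighborhood of an $\varepsilon$-cycle of duration at most $2S(\varepsilon)$ has $\mu$-measure at most $CS(\varepsilon)r^{d-1}$. By (4), this measure tends to 1 when $r=\delta\varepsilon^{1/d}$, for any fixed $\delta>0$. Hence
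$$a_j:=S(\varepsilon_j)\,\varepsilon_j^{1-1/d}\longrightarrow\infty.$$
Fix a large $j_0$. There are infinitely many $j$ such that $a_i\le a_j$ for $j_0\le i\le j$. Along these indices, (5) and $2/d-1<0$ give
$$B(\varepsilon_j)\le B(\varepsilon_{j_0})+2a_j\sum_{i=j_0+1}^j\varepsilon_i^{1/d-1}\Omega(2\varepsilon_i)=o\big(a_j\varepsilon_j^{2/d-1}\big)=o\big(\varepsilon_j^{1/d}S(\varepsilon_j)\big).$$
Lemma 5(b) then yields $a_j\le C$, a contradiction.

**(iv)** We use the standard method of a truncated Fourier corrector. In fast time, $z$ is a $C\varepsilon$-path. For a sufficiently large fixed $\ell$, (6) and Gronwall's inequality give $\|z(s+\ell)\|_\eta\le\frac12\|z(s)\|_\eta+C\varepsilon$. Therefore
$$\|z(s)\|_\eta\le C\rho(s),\qquad \rho(s)=e^{-cs}+\varepsilon,\qquad \int_0^{T/\varepsilon}\rho\,ds\le C.$$
Let $\iota$ be the embedding of the torus, and extend $\iota^{-1}$ to a $C^2$ map $\Pi$ near $\eta$. After a bounded fast time, $\theta=\Pi(z)$ satisfies $\theta'=\xi+\mathcal O(\rho)$ and $z=\iota(\theta)+\mathcal O(\rho)$.

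The function $F(x,\theta)=f(x,\iota(\theta),0)-f_{av}(x)$ is bounded and Lipschitz, with zero mean in $\theta$. Convolve it with a product Jackson kernel of degree at most $K$ in each variable. The result $F_K$ obeys the same bounds, and $\|F-F_K\|_\infty\le C/K$. Let $u$ be the convolution of $F_K$ with
$$\sum_{0<\|k\|_\infty\le K}\frac{e^{2\pi ik\cdot\theta}}{2\pi i\,k\cdot\xi}.$$
The numbers $k\cdot\xi$ with $\|k\|_\infty\le K$ include 0 and are $cK^{1-d}$-separated. So this kernel has $L^2$ norm at most $CK^{d-1}$. Thus the supremum of $u$ and its Lipschitz constant in $(x,\theta)$ are at most $CK^{d-1}$, and $\xi\cdot\nabla_\theta u=F_K$. Almost everywhere,
$$\frac d{ds}u(x,\theta)=F_K(x,\theta)+\mathcal O(K^{d-1}\rho).$$
Integrating and multiplying by $\varepsilon$ gives, for $t\le T$,
$$\Big\|x(t)-x(0)-\int_0^tf_{av}(x(t'))\,dt'\Big\|\le C\big(K^{-1}+\varepsilon K^{d-1}\big).$$
Take $K=\lceil\varepsilon^{-1/d}\rceil$ and apply Gronwall's inequality.

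A classical boundary layer satisfies (6). A classical cycle is the case $d=1$. For an equilibrium, $f-f_{av}=\mathcal O(\rho)$ along solutions, and no corrector is needed. This also proves sufficiency in (i). ∎

**Corollary 1 (when the order is $\sqrt\varepsilon$).** Let Assumptions 1 and 2 hold. Suppose $\eta$ is a conservative invariant manifold satisfying (6), and that $G$, $\eta$ and the density of $\mu$ are $C^\infty$. Then the boundary layer has order $\sqrt\varepsilon$ if and only if $\eta$ is an equilibrium, a periodic orbit, or a two-torus whose rotation number has bounded partial quotients.

*Proof.* Dimensions $d\ge3$ are excluded by (iii). For $d\le1$, $\eta$ is an equilibrium or a periodic orbit, and the proof of (iv) gives order $\varepsilon$.

Let $d=2$. There is no equilibrium or periodic orbit, since $\mu$ has a density. If the order is $\sqrt\varepsilon$, Lemmas 1 and 7 give $q_k^{-1}\le C(q_kq_{k+1})^{-1/2}$. Hence $q_{k+1}\le Cq_k$, and the partial quotients are bounded.

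Conversely, parametrize a smooth cross-section by the flux of $\mu$. The return map becomes a rotation. If the partial quotients are bounded, Fourier series show that the return time is a constant plus a smooth coboundary. The flow is therefore smoothly conjugate to a linear flow as in (iv). ∎

## IV. Examples

**Several oscillators.** Take $d$ copies of the oscillator used in [1], with different frequencies. In polar coordinates,
$$r_j'=1-r_j,\qquad \theta_j'=2^{(j-1)/d},\qquad M=\Big\{\sum_{j=1}^d(r_j-1)^2\le\tfrac14\Big\}.$$
A nonzero integer combination of the frequencies is an algebraic integer whose norm has modulus at least 1. Its other $d-1$ conjugates are $\mathcal O(\|k\|)$, so the condition in (iv) holds. By (iii) and (iv), the best order for $d\ge2$ is $\varepsilon^{1/d}$. Two oscillators show that the threshold in (ii) is sharp. For three oscillators, some Lipschitz coupling has an error that is not $\mathcal O(\sqrt\varepsilon)$, despite exponential attraction and uniform averages.

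**A flow with no frequencies.** The horocycle flow of a closed hyperbolic surface preserves a smooth volume on a three-manifold and is uniquely ergodic [17]. If it is realized as the attractor of a boundary layer, (iii) excludes every exponent above $1/3$. No information on its rate of mixing is needed.

**Planar or convex trapping regions.** If $m\le2$, then $M$ contains an equilibrium or a periodic orbit by the Poincaré–Bendixson theorem. If $M$ is convex, it contains an equilibrium by Brouwer's theorem. In both cases (ii) holds under Assumptions 1 and 2 alone.

## V. Conclusion

Under Assumptions 1 and 2, closeness of order $\varepsilon$ for all Lipschitz couplings characterizes the boundary layers of Tikhonov and of Pontryagin and Rodygin. In the presence of an invariant manifold, the next possible order is $\sqrt\varepsilon$. An invariant volume in dimension $d\ge2$ moves the barrier to $\varepsilon^{1/d}$.

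A particular coupling may have a smaller error than these bounds for the whole class. We have not settled whether the gap in (ii) persists when $M$ contains no invariant manifold. In that case we exclude only the order $\varepsilon$.

## VI. Appendix

### Proof of Lemma 1

The maps $h\mapsto\Omega_h(\varepsilon)/(\omega(\varepsilon)+\varepsilon)$ are continuous seminorms on the Banach space of Lipschitz functions on $M$. Suppose the conclusion fails. The uniform boundedness principle gives a single $h$ and a sequence $\varepsilon_k\to0$ along which these seminorms tend to infinity. We may assume $\varepsilon_{k+1}\le\varepsilon_k/4$.

Cutting a long path into equal pieces, we find an $\varepsilon_k$-path $y_k$ of duration $1/\varepsilon_k$ on which the mean of $h$ differs from $\mu(h)$ by at least $\Omega_h(\varepsilon_k)/2$.

To make its control Lipschitz, solve $e'=-e+y_k'-G(y_k)$ with $e(0)=0$, and put $z_k=y_k-e$. Then $\|e\|\le\varepsilon_k$, $\|e'\|\le2\varepsilon_k$, and
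$$z_k'=G(z_k)+v_k,\qquad v_k=G(y_k)-G(z_k)+e.$$
Since $G$ is $C^2$, both $v_k$ and $v_k'$ are $\mathcal O(\varepsilon_k)$. In particular, $z_k$ stays in $M$. Extend $v_k$ to $\mathbb R$ by its endpoint values.

Let $\chi$ be Lipschitz and supported in $[1/2,2]$, with $\chi(1)=1$. Take $n=2$ and
$$f=(1,h(z)),\qquad g=G(z)+\sum_k\chi(\varepsilon/\varepsilon_k)\,v_k(x_1/\varepsilon_k).$$
The summands are uniformly Lipschitz and their supports do not overlap, so this is a coupling. For $\varepsilon=\varepsilon_k$, $x(0)=0$ and $z(0)=z_k(0)$, the fast state is $z_k(t/\varepsilon_k)$. The error at $t=1$ is at least $\Omega_h(\varepsilon_k)/2-C\varepsilon_k$, which is not $\mathcal O(\omega(\varepsilon_k))$. ∎

### Proof of Lemma 2

By compactness, there is $\ell$ such that every orbit in $N$ visits the open ball of radius $c\varepsilon$ about $z_*$ both during $[1,\ell]$ and during $[-\ell,-1]$. By (2) we can switch from one orbit to another in that ball. Thus $S(\varepsilon)<\infty$. The infimum defining it is attained by the Arzelà–Ascoli theorem.

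For $z\in N$, follow the flow for time 1 and steer back to $z$. This gives a cycle $\Gamma_z$ of duration at most $2S(\varepsilon)$.

Put $h=\|\cdot\|_\Gamma$. Applying (3) to $\Gamma$ gives $\mu(h)\le\Omega(\varepsilon)$. Applying it to $\Gamma_z$ gives
$$c\,h(z)^2\le\int_0^1h(\phi_sz)\,ds\le4S(\varepsilon)\Omega(\varepsilon).$$
The first inequality holds because $s\mapsto h(\phi_sz)$ is nonnegative, bounded and Lipschitz. This proves (4).

Finally, close a path from the definition of $B(\varepsilon)$ by a $2\varepsilon$-path of duration at most $S(2\varepsilon)\le S(\varepsilon)$. For $\operatorname{Lip}h\le1$, the integral of $h-\mu(h)$ has modulus at most $2S(\varepsilon)\Omega(2\varepsilon)$ over the whole cycle, and at most $B(2\varepsilon)$ over the closing path. This proves (5). ∎

### Proof of Lemma 3

Let $\Gamma$ be the equilibrium or periodic orbit, traced by the solution $\gamma$. It carries $\mu$.

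Suppose $\Gamma$ is not hyperbolic. Then the linearization normal to $\Gamma$ has a real solution $v\perp\gamma'$ with $c\le\|v\|\le C$. It satisfies $v'=DG(\gamma)v-\beta\gamma'$ for a bounded function $\beta$, with $\beta=0$ for an equilibrium. For small $\delta>0$, put
$$y=\gamma(\theta)+\delta v(\theta),\qquad \theta'=1+\delta\beta(\theta).$$
Taylor's formula gives $y'-G(y)=\mathcal O(\delta^2)$, while $\|y\|_\Gamma\ge c\delta$ at all times. Hence $\Omega(C\delta^2)\ge c\delta$, a contradiction.

Suppose next that $\Gamma$ is hyperbolic with an unstable direction. We use two standard properties of hyperbolic orbits, valid for a fixed small $\delta$:

- An orbit that stays $\delta$-close to $\Gamma$ during $[0,2\ell]$ is $Ce^{-c\ell}$-close at time $\ell$.
- A point of the local unstable manifold at small distance $r>0$ from $\Gamma$ reaches distance $\delta$ within time $C\log(1/r)$.

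Thus, within time $C\log(1/\varepsilon)$, any orbit either is at distance at least $\delta$ from $\Gamma$ or comes within $c\varepsilon$ of it. In the second case, use (2) to move to the unstable manifold at a distance comparable to $\varepsilon$, and follow it out. Repeating this yields an $\varepsilon$-path that is at distance at least $\delta$ once in every interval of length $C\log(1/\varepsilon)$. Hence $\Omega(\varepsilon)\ge c/\log(1/\varepsilon)$, again a contradiction.

So $\Gamma$ is hyperbolic and stable. Every backward orbit in $\eta$ accumulates on $\Gamma$, and Lyapunov stability then gives $\eta=\Gamma$. ∎

### Proof of Lemma 4

Write $\Psi_s=D\phi_s(a)^{-1}$, and introduce the controllability Gramians
$$\mathcal G(a)=\int_{-\sigma}^{\sigma}\Psi_s\Psi_s^\top ds,\qquad R=\int_0^\sigma\Psi_s\Psi_s^\top ds.$$
For $0\le s\le\sigma$, the chain rule gives $\mathcal G(\phi_sa)\succeq\Psi_s^{-1}R\,\Psi_s^{-\top}$. Therefore
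$$\int_0^\sigma\operatorname{tr}\mathcal G(\phi_sa)^{-1}ds\le\int_0^\sigma\operatorname{tr}\big(R^{-1}\Psi_s\Psi_s^\top\big)ds=m.$$
By invariance, $\mu(\operatorname{tr}\mathcal G^{-1})\le m/\sigma$. The open set $U=\{\operatorname{tr}\mathcal G^{-1}<5m/\sigma\}$ thus has measure at least $4/5$.

For $a\in U\cap\eta$, set
$$w(s)=\Psi_s^\top\mathcal G(a)^{-1}(b-a),\qquad \zeta(s)=a+\int_{-\sigma}^s\Psi_tw(t)\,dt.$$
Then $\zeta(\sigma)=b$ and $\int_{-\sigma}^\sigma\|w\|^2\le(5m/\sigma)\|b-a\|^2$. Since $w'=-DG(\phi_sa)^\top w$, Gronwall's inequality on unit intervals gives
$$\sup\|w\|\le C\sigma^{-1/2}\|b-a\|,$$
with $C$ independent of $\sigma\ge1$. Fix $\sigma$ with $2C\sigma^{-1/2}\le\lambda$. By (2), the curve $\phi_s(\zeta(s))$ has defect $D\phi_s(\zeta(s))\Psi_sw(s)$. Its norm is at most $2\|w(s)\|$ once $r_0$ is small enough. ∎

### Conventions for Lemmas 5 and 6

Let $\operatorname{vol}$ be the Riemannian volume of $N$, and $\operatorname{div}$ the associated divergence. The function $\operatorname{div}G$ is the trace of $DG$ on the tangent space, so it is Lipschitz. Also $\mu(\operatorname{div}G)=0$. Otherwise Liouville's formula and the uniform convergence of averages would make the total volume grow or decay. In Lemma 5(b) we take $\operatorname{vol}=\mu$ instead, so that $\operatorname{div}G=0$. Lipschitz functions on $N$ are extended to $M$ with the same constant.

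Fix a chart of $N$ that contains $[-1,2]^d$ and has $z_*$ at the center of $D=[0,1)^d$. Then $\mu(D)>0$. Write $|\cdot|$ and $\operatorname{div}_0$ for Lebesgue measure and Euclidean divergence in the chart. For vector fields supported in $[-1,2]^d$,
$$|\operatorname{div}Y-\operatorname{div}_0Y|\le C\|Y\|.$$

We use Bogovskii's theorem [14, Sec. III.3], combined with Morrey's inequality. Let $p>d$, let $Q$ be an open cube of side $r$, and let $F\in C_c^\infty(Q)$ have zero integral. Then there is $X\in C_c^\infty(Q;\mathbb R^d)$ with
$$\operatorname{div}_0X=F,\qquad \|X\|_\infty\le C(p,d)\,r^{1-d/p}\|F\|_{L^p}.\tag{7}$$
We write $\lambda Q$ for the concentric cube of side $\lambda r$.

### Proof of Lemma 5

Abbreviate $S=S(\varepsilon)$ and $B=B(\varepsilon)$, and fix $p=2d^2$. For $a\in N$, let $A_t$ be the compact set reached from $a$ by $\varepsilon$-paths in $N$ of duration at most $t$. Applying (2) with $\zeta$ in $N$ gives
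$$\operatorname{vol}A_t\ge c\varepsilon^d\qquad(t\ge1).\tag{8}$$

*Step 1: expanding a reachable set.* Fix $\kappa>0$. Let $0<\ell\le S$ and $C_1B/\ell\le r\le r_1$, where $C_1$ is large and $r_1$ is small, depending on $\kappa$. Suppose a family of nonoverlapping cubes $Q\subset[-1,2]^d$ of side $r$ satisfies
$$\mu\Big(\bigcup\tfrac13Q\Big)\ge\kappa,\qquad |A_{t+\ell}\cap Q|\le\alpha r^d,\qquad 0<\alpha\le\tfrac34.$$
We claim that
$$\log\frac{\operatorname{vol}A_{t+\ell}}{\operatorname{vol}A_t}\ge\frac{c\,\varepsilon\ell}{r\,\alpha^{1/p}}-CB,\tag{9}$$
where the term $CB$ is absent in case (b).

Put $A=A_{t+\ell}$. In the interior of each $Q$, choose smooth compactly supported functions $0\le F_1,F_2\le1$ such that:

- $F_1=1$ on $A\cap\frac23Q$, and $\int F_1\le2\alpha r^d$;
- $F_2=0$ on $A$, and $\int F_2\ge r^d/8$.

The function $F=F_1-(\int F_1/\int F_2)F_2$ has zero integral and satisfies $\|F\|_{L^p}\le C(\alpha r^d)^{1/p}$. Solve (7) in each cube, add the solutions, and multiply by $c/(r\alpha^{1/p})$. This gives a $C^1$ tangent field $Y$ on $N$ with $\|Y\|\le1$ and
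$$\operatorname{div}_0Y\ge c\,r^{-2}\alpha^{-1/p}h\quad\text{on }A.$$
Here $h$ is the chart distance to the complement of $\bigcup\frac23Q$, and both sides are zero outside the cubes.

We have $\operatorname{Lip}h\le C$ and $\mu(h)\ge\kappa r/6$. Along any $\varepsilon$-path in $N$ of duration $\ell$, therefore,
$$\int h\ge\frac{\kappa r\ell}6-CB\ge\frac{\kappa r\ell}{12},\qquad \int\operatorname{div}G\ge-CB.$$
Orbits of $G+\varepsilon Y$ that start in $A_t$ remain in $A$ for time $\ell$. By Liouville's formula, the logarithm of the Jacobian of the time-$\ell$ map is at least
$$\frac{c\,\varepsilon\ell}{r\alpha^{1/p}}-C\varepsilon\ell-CB$$
on $A_t$. The middle term is absorbed by the first when $r_1$ is small. The last term is absent when $\operatorname{div}G=0$. This proves (9).

*Step 2: two disjoint sets.* From now on put $\ell=S/5$. We may assume $\ell\ge1$. By minimality of $S$, some $a\in N$ cannot be joined to some $b\in N$ within time $4\ell$. Let $A_t^-$ be the reachable sets of $b$ for the field $-G$. Then
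$$A_{2\ell}\cap A_{2\ell}^-=\emptyset.$$
Reversing time leaves $\mu$ and the integrals along paths unchanged. So (8) and (9) also hold for $A_t^-$, and we may interchange the two families.

*Step 3: proof of (a).* Put $\beta=B+\log(1/\varepsilon)$. We may assume $\ell\ge\beta/\sqrt\varepsilon$. Take $\kappa=3^{-d}\mu(D)/2$ and $r=C_1\beta/\ell\le C_1\sqrt\varepsilon$.

Cover $D$ by grid cubes of side $r/3$. Divide them into $3^d$ classes so that, within each class, the tripled cubes do not overlap. One class has mass at least $2\kappa$. In each of its tripled cubes, one of $A_{2\ell}$ and $A_{2\ell}^-$ occupies at most half the Lebesgue measure. After a possible interchange, Step 1 applies with $t=\ell$ and $\alpha=1/2$.

By (8) and (9), $\varepsilon\ell/r\le C\beta$. Hence $\varepsilon\ell^2\le C\beta^2$, which is (a).

*Step 4: proof of (b).* After a possible interchange, $|A_{2\ell}\cap D|\le1/2$. Put
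$$t_k=(1+2^{-k})\ell,\qquad V_k=\mu(A_{t_k}).$$
Consider the integers $k\ge0$ with $2^k\le\varepsilon^{-1/(2d)}$. Since $B\le5\varepsilon^{1/d}\ell$, we can choose $r_k$ comparable to $2^k\varepsilon^{1/d}$, with $1/r_k$ an integer, such that
$$\frac{C_1B}{t_k-t_{k+1}}\le r_k\le r_1.$$
Tile $D$ by cubes of side $r_k$. The density of $A_{t_k}$ exceeds $3/4$ in at most two thirds of them. For $C$ large, it exceeds $CV_k$ in at most one sixth of them. The remaining cubes satisfy the conditions of Step 1 with a fixed $\kappa$ and $\alpha=\min\{3/4,CV_k\}$. Applying (9) between the times $t_{k+1}$ and $t_k$ gives
$$V_{k+1}\le V_k\exp\big(-\Lambda\,4^{-k}V_k^{-1/p}\big),\qquad \Lambda=c\,\varepsilon^{1-1/d}S.$$
If $\Lambda\ge p\log4$, induction from $V_0\le1$ gives $V_{k+1}\le4^{-p(k+1)}$. For the last admissible $k$ this is at most $\varepsilon^{p/d}=\varepsilon^{2d}$, contradicting (8). Hence $\Lambda<p\log4$, which is (b). ∎

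### Proof of Lemma 6

Let $\varphi\in C_c^\infty((-1,2)^d)$ have zero integral. For a dyadic cube $Q=u_Q+rD\subset D$, put $\varphi_Q(u)=\varphi((u-u_Q)/r)$. We first show that
$$\sum_Q\max\{\mu(\varphi_Q),0\}\to0\qquad(r\to0).\tag{10}$$

Let $\Phi$ be the sum of those $\varphi_Q$ with $\mu(\varphi_Q)>0$. The supports have bounded overlap, so $\operatorname{Lip}\Phi\le C/r$. Write $\varphi=\operatorname{div}_0X$ by (7), and add rescaled copies of $X$. This gives a field $Y$ with $\|Y\|\le1$ and $\operatorname{div}_0Y=c\Phi/r$.

Let $J_j$ be the Jacobian at time $j$ of the flow of $G+r^2Y$ on $N$. Since $\int J_j\,d\operatorname{vol}=\operatorname{vol}N$, the sum $\sum_j j^{-2}J_j$ is finite almost everywhere. Along the orbit of such a point, Liouville's formula gives
$$0\ge\limsup_{j\to\infty}\frac{\log J_j}{j}\ge c\,r\,\mu(\Phi)-C\Omega(r^2)-Cr^2.$$
Thus $\mu(\Phi)\le C(\Omega(r^2)/r+r)\to0$, which proves (10).

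Choose $2^{-d}<b_1<b_2<2^{-d'}$. For each dyadic child $D'$ of $D$, the function $1_{D'}-b_11_D$ has negative integral. It therefore has a majorant $\varphi$ of the above kind. By (10),
$$\sum_{Q'}\max\{\mu(Q')-b_1\mu(Q),0\}\to0,$$
where $Q'$ ranges over one generation and $Q$ is its parent. Call $Q'$ *heavy* if $\mu(Q')>b_2\mu(Q)$. A heavy cube contributes at least $(1-b_1/b_2)\mu(Q')$ to this sum. So the total mass of the heavy cubes in generation $k$ tends to zero.

By Markov's inequality, outside a set of mass $o(1)$, a point of $D$ lies in only $o(k)$ heavy cubes among the first $k$ generations. Its cube of generation $k$ then has mass at most $b_2^{k-o(k)}$. For $r=2^{-k}$, the set $E_r$ meets $\mathcal O(2^{kd'})$ cubes of that generation. Hence
$$\mu(E_r\cap D)\le o(1)+C\,2^{kd'}b_2^{k-o(k)}\to0.$$
Since $\mu(D)>0$, the lemma follows. ∎

### Proof of Lemma 7

The orbit of $z_*$ is recurrent and not periodic, so it meets a closed transversal $\Sigma$ [15, Ch. 4], which we may take $C^2$. Every orbit in $N$ then meets $\Sigma$ in both time directions. The return map $P$ is a $C^2$ circle diffeomorphism without periodic points. It therefore preserves orientation and has irrational rotation number, and $N$ is a torus.

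Put $q=q_k$ and $q'=q_{k-1}$, and write $|\cdot|$ for length on $\Sigma$. Let $I(u)$ be the short arc from $u$ to $P^{q'}u$, and $J(u)$ the short arc from $u$ to $P^qu$. We use the following facts from Denjoy theory [16, Ch. I]:

- The arcs $P^jI(u)$, $0\le j<q$, and $P^jJ(u)$, $0\le j<q'$, partition $\Sigma$ up to endpoints.
- $P^{-q}J(u)\subset I(u)$, and $|\log DP^q|\le C$.
- If an arc $E$ satisfies $\sum_{j<q}|P^jE|\le2|\Sigma|$, then $DP^j$ is comparable to $|P^jE|/|E|$ on $E$, uniformly for $0\le j\le q$.

The first two facts imply $\sum_{j<q}|P^jI(u)|\ge c$.

*Sliding along an arc.* Let $E$ be as in the third fact, and let $v,v'\in E$. Choose points $v=v_0,\dots,v_q=v'$ in order along $E$, with $|v_{j+1}-v_j|$ proportional to $|P^jE|^{-1}$. The sequence $y_j=P^jv_j$ joins $v$ to $P^qv'$. By the Cauchy–Schwarz inequality,
$$|y_{j+1}-Py_j|\le C\,\frac{|v'-v|}{|E|}\Big(\sum_{i<q}|P^iE|^{-1}\Big)^{-1}\le\frac C{q^2}\,\frac{|v'-v|}{|E|}.\tag{11}$$

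*Two closed sequences.* Fix $u_0$, and slide with $E=I(u_0)$, $v=u_0$ and $v'=P^{-q}u_0$. We obtain a closed sequence $Z$ of $q$ points, with at most one point in the interior of each $P^jI(u_0)$, $j<q$.

By bounded distortion, the mean of $\|P^ju\|_Z$ over $u\in I(u_0)$ is at least $c|P^jI(u_0)|$. Hence some $u$ satisfies
$$\sum_{j<q}\|P^ju\|_Z\ge c.\tag{12}$$
Follow $u,Pu,\dots,P^qu$, and then slide with $E=I(u)\cup I(P^{-q'}u)$, $v=P^qu$ and $v'=P^{-q}u$. This gives a second closed sequence, of length $2q$.

By (11), all jumps in both sequences are at most $\delta=C/q^2$. In the conservative case, $P$ preserves the flux measure, which has a positive continuous density. So $P$ is $C^1$-conjugate to a rotation. In both slides we then have $|v'-v|/|E|\le Cq_k/q_{k+1}$, and we can take $\delta=C/(q_kq_{k+1})$.

*Lifting to the flow.* Let $5s_0$ be the minimal return time. Lift each step $y_j\to y_{j+1}$ by (2), moving $\zeta$ along $\Sigma$ from $y_j$ to $P^{-1}y_{j+1}$ during $[2s_0,3s_0]$ and keeping it constant otherwise. The two sequences become $C\delta$-cycles $\Gamma$ and $\Gamma'$ of duration $\mathcal O(q)$.

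In the collar $\phi_{(-2s_0,2s_0)}(\Sigma)$, both cycles follow the flow exactly. Hence $\|\phi_sv\|_\Gamma\ge c\|v\|_Z$ for $v\in\Sigma$ and $0\le s\le s_0$. By (12), the mean of $\|\cdot\|_\Gamma$ over $\Gamma'$ is at least $c/q$, while its mean over $\Gamma$ is zero. By (3), $2\Omega(C\delta)\ge c/q$. ∎
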